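# Stationary points of the Kalman likelihood in Gaussian affine term structure models: two factors versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood calibration of multi-factor Gaussian short rate models is often reported to stall at local maxima. We determine the number of factors from which such maxima can persist in arbitrarily long samples. The model is correctly specified, its mean reversion speeds are real and distinct, and there are more maturities than factors, observed with independent errors of known variances. Suppose first that the factor dynamics and the mean yields are unrestricted. With one or two factors, the true parameter is then the only stationary point of the limiting Kalman log-likelihood, whatever the maturities, the noise variances and the sampling interval. An optimizer can still be drawn to the boundary where two speeds coincide. With three factors there are strict spurious local maxima for an open set of true parameters, for instance at maturities 1, 2, 3, 5, 7 and 10. With $d$ factors, suitable designs give at least $2^{\lfloor d/3\rfloor}$ local maxima. The same threshold holds for the Hull-White model with all no-arbitrage restrictions and no risk premium. There, uniqueness is proved on compact parameter sets, for small volatility and small relative noise.

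*Keywords:* affine term structure model, Hull-White model, Kalman filter, maximum likelihood, local maxima, total positivity

## 1 Introduction

We first describe the question and what is known about it. We then summarize the results and the plan of the paper.

### 1.1 Problem description and background

In a Gaussian affine model the yields are affine functions of a few latent Ornstein-Uhlenbeck factors, so the Kalman filter evaluates the likelihood exactly. Maximizing it is harder. Hamilton and Wu [7] document numerical searches that end at different local maxima. Joslin, Singleton and Zhu [10] report much better behavior in a canonical form based on the risk-neutral mean reversion speeds. He, Khedher and Spreij [9] name local maxima, particularly in multi-factor Hull-White models, as a reason to replace likelihood maximization by a system of particles that each run a Kalman filter.

These observations leave a basic question open. A local maximum may be caused by a short sample or by misspecification. It may also belong to the model itself, in which case no amount of data removes it. We ask when the latter can happen.

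Results of this kind exist for models without cross-sectional restrictions. Åström and Söderström [1] proved uniqueness of the stationary point for scalar ARMA models, and Stoica and Söderström [13] treated multivariate moving averages. When all matrices of a full-order filter or controller are free, the first-order conditions at a minimal realization imply optimality, see [3, 14]. Critical points in matrix rational approximation are studied in [2]. For fitting a single curve by exponentials there is the classical method of counting zeros, see [4].

None of these results covers a term structure model. Its filter is constrained by the assumptions on the noise, its loadings lie on a curve prescribed by absence of arbitrage, and it must fit a whole distribution of yield curves. Total positivity has been used to classify yield curve shapes in the two-factor Vasicek model [12]. We know of no earlier theorem on the stationary points of the likelihood.

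### 1.2 Contribution

Throughout, the data come from the model, the $d$ mean reversion speeds are real and distinct, and $L>d$ yields are observed with a known diagonal noise covariance. In the *unrestricted model*, the factor dynamics and the mean yields are free parameters. We prove the following.

* For $d\le2$, the true parameter is the only stationary point of the limiting log-likelihood of the unrestricted model (Theorem 4.3). No smallness condition is needed. In a long sample, a stationary point found in a fixed compact neighborhood of the truth, however large, is therefore the maximizer over that set. Online gradient ascent with a single Kalman filter is consistent whenever its iterates stay in a compact set (Corollary 4.4).
* For every $d\ge3$, uniqueness fails for some maturities and true parameters. Strict spurious local maxima occur, and there can be exponentially many in $d$ (Theorem 5.2).
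* The Hull-White model of [9] has the same threshold (Theorem 6.1). Here the positive statement holds on compact sets, for small volatility and small relative noise.

Two-factor models do have a degenerate trap, at which the speeds merge, the volatilities diverge and the correlation tends to $-1$. Proposition 4.5 shows that it occurs, and that it is the only trap of the profile likelihood on a range of speeds containing the true ones.

The main new step is Lemma 4.1. At a wrong stationary point in the dynamics of a two-factor model, the true transition matrix would have a determinant that is either negative or larger than one in modulus. Neither is possible for a sampled stationary diffusion. The counterexamples are existence results with ill-conditioned factor covariances, and we make no claim about how often they arise in market data.

### 1.3 Organization of the paper

Section 2 introduces the model and its limiting likelihood. Section 3 separates the cross-section from the dynamics. Section 4 treats one and two factors, Section 5 three or more, and Section 6 the Hull-White model. Section 7 concludes. The Appendix contains a law of large numbers.

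### 1.4 Notation

A subscript $*$ marks true values. We write $C\succ0$ if $C$ is symmetric positive definite, $\rho(F)$ for the spectral radius, and $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. First-order variations are denoted by $\mathrm d$. A local extremum is *nondegenerate* if its Hessian is definite, and *spurious* if it is not global. We repeatedly use that nondegenerate local extrema persist under $C^2$-small perturbations.

## 2 Set up and background

### 2.1 Gaussian affine short rate models

Under the pricing measure, let the factors satisfy
$$dx_t=-Ax_t\,dt+\Sigma\,dW_t,\qquad A=\operatorname{diag}(\alpha_1,\dots,\alpha_d),$$
and let the short rate be their sum plus a constant. The yield with maturity $\tau$ has loading $(1-e^{-\alpha_i\tau})/(\alpha_i\tau)$ on factor $i$. With an affine market price of risk [6], the drift under the physical measure is an arbitrary affine function.

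Observing at time step $\delta$ and centering the factors gives
$$x_k=Fx_{k-1}+\xi_k,\qquad y_k(\tau_l)=c_l+\sum_{i=1}^d\frac{1-e^{-\alpha_i\tau_l}}{\alpha_i\tau_l}\,x_{k,i}+v_{k,l},\tag{2.1}$$
with independent white noises $\xi_k\sim N(0,Q)$ and $v_k\sim N(0,R)$. The unrestricted model has parameter $\theta=(\alpha,F,Q,c)$ in the open set
$$\Theta=\{0<\alpha_1<\dots<\alpha_d,\ \ \rho(F)<1,\ \ \det F>0,\ \ Q\succ0,\ \ c\in\mathbb R^L\}.$$
The condition $\det F>0$ holds for every sampled diffusion, since $F$ is then a matrix exponential. Absence of arbitrage is imposed on the loadings but not on $c$. The restriction on $c$ is restored in Section 6.

**Assumption 2.1.** There are $L\ge d+1$ maturities $0<\tau_1<\dots<\tau_L$. The matrix $R\succ0$ is diagonal and known. The data are the stationary process (2.1) with parameter $\theta_*\in\Theta$.

This assumption is in force throughout. Write $R=\varepsilon R_0$, where $\varepsilon=1$ unless we let the noise tend to zero, and multiply the observations by $R_0^{-1/2}$. The noise covariance becomes $\varepsilon I$. The loading matrix becomes $H=[h(\alpha_1),\dots,h(\alpha_d)]$, where
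$$h(a)_l=w_l\int_0^{\tau_l}e^{-au}\,du,\qquad w_l=\frac1{\tau_l\sqrt{(R_0)_{ll}}}.\tag{2.2}$$
We write $\Gamma_*$ for the stationary covariance of the true factors.

### 2.2 The limiting likelihood

Let $\ell_n(\theta)=n^{-1}\log p(y_{1:n}\mid\theta)$, computed by the Kalman filter started from the stationary law. The spectral densities of the factors and of the observations are
$$f(\omega)=(I-Fe^{-i\omega})^{-1}Q(I-F^\top e^{i\omega})^{-1},\qquad S(\omega)=\varepsilon I+Hf(\omega)H^\top .$$
With $\mu=R_0^{-1/2}(c-c_*)$, put
$$J(\theta)=\big\langle\log\det S+\operatorname{tr}(S^{-1}S_*)\big\rangle+\mu^\top S(0)^{-1}\mu.\tag{2.3}$$

**Lemma 2.2.** Almost surely, $\ell_n\to\ell:=-\frac12J+\text{const}$ in $C^2$ on every compact subset of $\Theta$. This remains true if each $\ell_n$ is computed from its own deterministic block of $n$ consecutive observations.

The proof is in the Appendix. Local maxima of $\ell$ are local minima of $J$, and we work with $J$.

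## 3 Cross-section and dynamics

### 3.1 Positivity of the loadings

For $a\in(0,\infty)^m$, let $H[a]$ be the $L\times m$ matrix whose columns are the divided differences $h[a_1],h[a_1,a_2],\dots,h[a_1,\dots,a_m]$. It is smooth in $a$, also where entries coincide. Put
$$\kappa(a;b)=\det\big(H[a]^\top H[b]\big).$$
The next lemma is a standard consequence of the Chebyshev property of exponentials [11].

**Lemma 3.1.** If $m\le L$, then $\kappa(a;b)>0$. If $m>L$, then $\kappa(a;b)=0$.

*Proof.* The second statement is clear. Let $m\le L$. A nontrivial combination of the first $j$ columns of $H[a]$ has entries $w_l\varphi(\tau_l)$, where $\varphi(0)=0$ and $\varphi'$ is a nonzero exponential polynomial of order at most $j$. Such a polynomial has at most $j-1$ real zeros. By Rolle's theorem, $\varphi$ has at most $j-1$ positive zeros, counted with multiplicity.

Take a nontrivial combination of the columns of $H[a]$, and let its function $\varphi$ change sign at exactly $j\le m-1$ positive points. Some nontrivial combination of the first $j+1$ columns of $H[b]$ has a function $\psi$ vanishing at these points. They are then simple zeros of $\psi$, and its only positive zeros. So $\varphi\psi$ has constant sign on $(0,\infty)$ and vanishes at fewer than $L$ points. Hence $\sum_lw_l^2\varphi(\tau_l)\psi(\tau_l)\neq0$.

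This proves $\kappa(a;b)\ne0$. Since $\kappa$ is continuous on a connected set and $\kappa(a;a)\ge0$, it is positive. ∎

Let $U=U(\alpha)$ be the range of $H$, and $P_\perp$ the orthogonal projection onto $U^\perp$. Let $O$ be the orthonormal basis of $U$ obtained from $H[\alpha]$ by Gram-Schmidt. Lemma 3.1, with $m=d$ and $m=d+1$, gives
$$H^\top H_*\text{ is invertible},\qquad P_\perp h'(\alpha_i)\ne0,\qquad U(\alpha)=U(\alpha_*)\text{ only if }\alpha=\alpha_*.\tag{3.1}$$
We can therefore define
$$T=(H^\top H)^{-1}H^\top H_*,\qquad Z=H_*T^{-1}-H,\qquad N=[h'(\alpha_1),\dots,h'(\alpha_d)]^\top Z.$$
The columns of $Z$ lie in $U^\perp$, and $H_*=(H+Z)T$.

### 3.2 The profile likelihood

The matrix $S$ preserves $U$ and equals $\varepsilon I$ on $U^\perp$. Up to a constant, therefore,
$$J=\varepsilon^{-1}G(\alpha)+\Psi_\varepsilon(\alpha,F,Q)+\mu^\top S(0)^{-1}\mu,\tag{3.2}$$
where
$$G(\alpha)=\operatorname{tr}(P_\perp H_*\Gamma_*H_*^\top),\qquad 
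\Psi_\varepsilon=\big\langle\log\det(O^\top SO)+\operatorname{tr}\big((O^\top SO)^{-1}O^\top S_*O\big)\big\rangle .$$
The function $G$ is the mean squared distance from the true centered yield curve to $U(\alpha)$. The function $\Psi_\varepsilon$ is smooth in all its arguments up to and including $\varepsilon=0$. Let $\bar J(\alpha)=\min_{F,Q,c}J$ be the profile criterion.

**Lemma 3.2.** The following hold for every $d$.

1. For fixed $\alpha$, the unique minimizer of $J$ is $F=TF_*T^{-1}$, $Q=TQ_*T^\top$, $c=c_*$. It is nondegenerate and, up to a constant,
$$\bar J=\varepsilon^{-1}G+\big\langle\log\det(\varepsilon I+O^\top H_*f_*H_*^\top O)\big\rangle.\tag{3.3}$$
2. The derivatives of $\bar J$ and of $G$ in a direction $\lambda\in\mathbb R^d$ each have the form
$$-2\operatorname{tr}\big(\operatorname{diag}(\lambda)NC\big),\tag{3.4}$$
for a matrix $C\succ0$ that does not depend on $\lambda$.
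3. The points $\theta_*$ and $\alpha_*$ are the unique global minimizers of $J$ and $G$ respectively, and both are nondegenerate.

*Proof.* On positive definite Hermitian matrices, $X\mapsto\log\det X+\operatorname{tr}(X^{-1}X_*)$ has the unique minimizer $X_*$. Its second variation there is $\operatorname{tr}\big((X_*^{-1}\mathrm dX)^2\big)$. Also, $(F,Q)$ is a smooth function of the autocovariances of the factors at lags 0 and 1. Hence $f$ determines $(F,Q)$, and $\mathrm df=0$ forces $\mathrm dF=\mathrm dQ=0$.

Since $O^\top H_*=O^\top HT$, we have $O^\top SO=O^\top S_*O$ exactly when $f=Tf_*T^\top$. This proves the first statement.

At this minimizer, $S_*-S=ZfH^\top+HfZ^\top+ZfZ^\top$, and the derivative of $\bar J$ equals the partial derivative of $J$ in $\alpha$. Using $S^{-1}Z=Z/\varepsilon$ and $H^\top Z=0$, we get
$$\mathrm d\bar J=-2\operatorname{Re}\big\langle\operatorname{tr}\big(fH^\top S^{-1}(S_*-S)S^{-1}\mathrm dH\big)\big\rangle=-2\operatorname{tr}(CZ^\top\mathrm dH),$$
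with $C=\varepsilon^{-1}\langle fH^\top S^{-1}Hf\rangle\succ0$. This is (3.4). Likewise, $G$ is the minimum over $X$ of $\operatorname{tr}\big((H_*-HX)\Gamma_*(H_*-HX)^\top\big)$, attained at $X=T$. This gives (3.4) with $C=T\Gamma_*T^\top$.

Uniqueness in the third statement follows from (3.1). In a null direction of the Hessian of $J$ at $\theta_*$ we have $\mathrm dc=0$ and $\mathrm dS=0$. Then $P_\perp\,\mathrm dH\,fH^\top=0$, so $\mathrm d\alpha=0$ by (3.1), and then $\mathrm df=0$. Finally, the quadratic part of $G$ at $\alpha_*$ is $\operatorname{tr}(P_\perp\,\mathrm dH\,\Gamma_*\,\mathrm dH^\top)$, which is positive for $\mathrm d\alpha\ne0$. ∎

## 4 Models with one or two factors

Lemma 3.2 identifies the global minimizer in the dynamics. To control all stationary points of $J$, we must exclude other stationary points in $(F,Q)$, and then show that (3.4) cannot vanish identically when $\alpha\neq\alpha_*$.

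### 4.1 The dynamics

Fix $\alpha$ and take $\varepsilon=1$. Replace the observations by $O^\top y_k$, centered, the model factors by $O^\top Hx_k$, and the true factors by $O^\top H_*x_k$. By (3.1), both changes of factor coordinates are invertible. So $\Psi_1$ is the limiting criterion of the model
$$x_k=Fx_{k-1}+\xi_k,\qquad y_k=x_k+v_k,\qquad v_k\sim N(0,I_d),\tag{4.1}$$
for data generated by a model of the same form. Spectral radii and determinants of the transition matrices are unchanged.

**Lemma 4.1.** Let $d\le2$. Among the pairs with $\rho(F)<1$, $\det F>0$ and $Q\succ0$, the true pair $(F_*,Q_*)$ is the only stationary point of the limiting criterion of (4.1).

*Proof.* We compute the first-order conditions by an adjoint equation, in the spirit of [3]. For an unconstrained filter, the matrix $\Omega$ below would be forced to vanish. Here it is not, and the task is to exclude $\Omega\neq0$. In this proof $x_k$ is the true state, all processes are stationary, and omitted time indices are equal.

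*Step 1: first-order conditions.* Let $(F,Q)$ be a stationary point and $P\succ0$ its steady-state prediction covariance. Put $V=(I+P)^{-1}$ and $K=I-V=PV$. These three matrices commute, and $\rho(FV)<1$. The Riccati equation reads
$$Q=V^{-1}-I-F(I-V)F^\top,$$
and its positive definite solution is unique. Thus $(F,V)$ can be varied freely, with $V$ symmetric, and the criterion is stationary in $(F,V)$.

The predicted mean $a_k$, the innovation $e_k$ and the filtered mean $m_k$ satisfy
$$a_k=Fm_{k-1},\qquad e_k=y_k-a_k,\qquad u_k:=Ve_k,\qquad m_k=y_k-u_k=a_k+Pu_k=Va_k+Ky_k .$$
By the innovations factorization of the spectral density, the criterion equals $-\log\det V+\mathbb E\,e^\top Ve$. Define
$$r_k=\sum_{j\ge0}(VF^\top)^ju_{k+j},\qquad s_k=F^\top r_{k+1},\qquad \Omega=\mathbb E\,su^\top,$$
so that $r=u+Vs$. Since $\mathrm de_{k+1}=FV\,\mathrm de_k-\mathrm dF\,m_k+F\,\mathrm dV\,e_k$, the variation of the criterion is
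$$-\operatorname{tr}(V^{-1}\mathrm dV)+\mathbb E\,e^\top\mathrm dV\,e+2\,\mathbb E\,s^\top\mathrm dV\,e-2\,\mathbb E\,r_{k+1}^\top\,\mathrm dF\,m_k .$$
Stationarity in $F$ means $\mathbb E\,r_{k+1}m_k^\top=0$. Together with stationarity in $V$, this yields
$$\mathbb E\,sm^\top=0,\qquad\mathbb E\,ra^\top=0,\qquad\mathbb E\,uu^\top+V\Omega+\Omega^\top V=V.\tag{4.2}$$

*Step 2: forward identities.* By (4.2), $\mathbb E\,ru^\top=(I-\Omega^\top)V$. Using $m=a+Pu$ and $r=u+Vs$, we get
$$\mathbb E\,um^\top=\mathbb E\,rm^\top=(I-\Omega^\top)K,\qquad \mathbb E\,ua^\top=-V\,\mathbb E\,sa^\top=V\Omega P.\tag{4.3}$$
Let $X_m=\mathbb E\,mm^\top$ and $X_a=\mathbb E\,aa^\top=FX_mF^\top$. Both are positive definite, because $m_k$ contains the independent term $Kv_k$ and $F$ is invertible. By (4.3),
$$X_m-X_a=P\,\mathbb E\,um^\top+(\mathbb E\,au^\top)P=PK.\tag{4.4}$$
Introduce the regression matrices $M_m=(\mathbb E\,xm^\top)X_m^{-1}$ and $M_a=(\mathbb E\,xa^\top)X_a^{-1}$. The true dynamics give
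$$M_a=F_*M_mF^{-1}.\tag{4.5}$$
We have $x-m=u-v$ and $x-a=V^{-1}u-v$, while $\mathbb E\,vm^\top=K$ and $\mathbb E\,va^\top=0$. So (4.3) becomes
$$M_m-I=-\Omega^\top D_1\,PX_a^{-1},\qquad M_a-I=\Omega\,PX_a^{-1},\tag{4.6}$$
where $D_1=KX_m^{-1}X_aP^{-1}$. By (4.4), $D_1=V-KX_m^{-1}K$ and $X_m\succ KV^{-1}K$. Therefore
$$D_1\succ0,\qquad\det D_1=\det V\,(\det F)^2.\tag{4.7}$$

*Step 3: a backward identity.* Let $\mathcal G_k$ be generated by the states up to time $k$ and the observations before time $k$. The innovation $e_{k+j}$ equals $-(FV)^ja_k$ plus a linear function of $y_k,\dots,y_{k+j}$. Hence, for some matrix $B$,
$$\mathbb E[r_k\mid\mathcal G_k]=Bx_k-Ya_k,\qquad Y=\sum_{j\ge0}(VF^\top)^jV(FV)^j\succ0 .$$
It follows that $\mathbb E[s_k\mid\mathcal G_k,y_k]=\tilde Bx_k-\tilde Ym_k$, with $\tilde B=F^\top BF_*$ and $\tilde Y=F^\top YF$.

Condition $r=u+Vs$ on $\mathcal G_k$. The pair $(x_k,a_k)$ has a nonsingular covariance, so we may compare coefficients:
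$$Y=V+V\tilde YV,\qquad B-Y=V(\tilde B-\tilde Y).$$
The first two equations in (4.2) say that $\tilde BM_m=\tilde Y$ and $BM_a=Y$. So $M_m$ and $M_a$ are invertible, and
$$M_m^{-1}-I=D_2(M_a^{-1}-I),\qquad D_2=(V\tilde Y)^{-1}Y=\tilde Y^{-1}+V.\tag{4.8}$$
In particular $D_2\succ0$ and $\det D_2=1/\det D_1$.

*Step 4: the rank of $\Omega$.* Suppose that $\Omega$ is invertible. Taking determinants in (4.6) and (4.8) gives
$$\frac{\det M_a}{\det M_m}=(-1)^d\,\frac{\det D_2}{\det D_1}.$$
By (4.5) and (4.7),
$$\det F_*=\frac{(-1)^d}{(\det V)^2(\det F)^3}.$$
This has modulus larger than one, which contradicts $\rho(F_*)<1$.

Suppose next that $\Omega=bg^\top$ has rank one. If $M-I$ has rank one and $M$ is invertible, then $M^{-1}-I=-(M-I)/\det M$. So (4.6) and (4.8) give
$$-\frac{g\,b^\top D_1}{\det M_m}=\frac{D_2b\,g^\top}{\det M_a}.$$
Applying both sides to $b$ shows that $g^\top b\ne0$. Multiplying also by $b^\top$ on the left, we obtain
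$$\frac{\det F_*}{\det F}=\frac{\det M_a}{\det M_m}=-\frac{b^\top D_2b}{b^\top D_1b}<0,$$
again a contradiction.

Since $d\le2$, it follows that $\Omega=0$. Then $M_m=M_a=I$, and $F=F_*$ by (4.5). With $F$ fixed at $F_*$, the spectral density is affine in $Q$. The derivative of the criterion in the direction $Q-Q_*$ is therefore
$$\big\langle\operatorname{tr}\big((S^{-1}(S-S_*))^2\big)\big\rangle,\tag{4.9}$$
which vanishes only if $Q=Q_*$. ∎

### 4.2 The cross-section

Let $\pi(a)=\prod_i(a-\alpha_i)$ and $\pi_*(a)=\prod_i(a-\alpha_{*i})$. Put
$$\chi_i=-\operatorname{sign}\big(\pi'(\alpha_i)\pi_*(\alpha_i)\big)\in\{-1,0,1\}.$$

**Lemma 4.2.** Let $d\le2$ and $\alpha\ne\alpha_*$. There is a direction $\lambda$, with each $\lambda_i$ a nonnegative multiple of $\chi_i$, in which both $\bar J$ and $G$ have a strictly negative derivative.

*Proof.* For an index set $\mathcal I$, let $h_{\mathcal I}$ and $h'_{\mathcal I}$ have columns $h(\alpha_i)$ and $h'(\alpha_i)$, $i\in\mathcal I$. Since $Z=H_*(H^\top H_*)^{-1}H^\top H-H$, the principal submatrix $-N_{\mathcal I\mathcal I}$ is the Schur complement of $H^\top H_*$ in $[H,h'_{\mathcal I}]^\top[H_*,h_{\mathcal I}]$.

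Write $\mathcal V(a)=\prod_{i<j}(a_j-a_i)$. Passing to divided differences extracts from these two factors the determinants
$$\mathcal V(\alpha)\mathcal V(\alpha_{\mathcal I})\prod_{i\in\mathcal I}\pi'(\alpha_i)\qquad\text{and}\qquad\mathcal V(\alpha_*)\mathcal V(\alpha_{\mathcal I})\prod_{i\in\mathcal I}\pi_*(\alpha_i).$$
Consequently
$$\det(-N_{\mathcal I\mathcal I})=\mathcal V(\alpha_{\mathcal I})^2\;\frac{\kappa(\alpha,\alpha_{\mathcal I};\,\alpha_*,\alpha_{\mathcal I})}{\kappa(\alpha;\alpha_*)}\prod_{i\in\mathcal I}\pi'(\alpha_i)\pi_*(\alpha_i).$$
By Lemma 3.1, the matrix $(n_{ij})=\operatorname{diag}(\chi)N$ has a nonnegative determinant, and $n_{ii}>0$ whenever $\chi_i\ne0$.

By (3.4), it suffices to make the symmetric part of $\operatorname{diag}(\lambda)N$ positive semidefinite and nonzero. If $\chi_i=0$, then $h(\alpha_i)$ is a column of $H_*$, so column $i$ of $Z$, and hence of $N$, vanishes. Thus $\lambda=\chi$ works when exactly one $\chi_i$ is nonzero.

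Otherwise $d=2$ and $n_{11},n_{22}>0$. We use the classical diagonal scaling of $2\times2$ matrices, see [5]. With $\lambda=(t\chi_1,\chi_2)$ and $t>0$, we need
$$(tn_{12}+n_{21})^2\le4t\,n_{11}n_{22}.$$
If $n_{12}n_{21}\ne0$, take $t=|n_{21}/n_{12}|$ and use $n_{12}n_{21}\le n_{11}n_{22}$. If $n_{21}=0$, take $t$ small. If $n_{12}=0$, take $t$ large. ∎

### 4.3 Uniqueness of the stationary point

**Theorem 4.3.** Let Assumption 2.1 hold with $d\in\{1,2\}$. Then $\theta_*$ is the only stationary point in $\Theta$ of the limiting log-likelihood of the unrestricted model. It is a nondegenerate global maximum.

*Proof.* Let $\theta$ be stationary. By (2.3), stationarity in $c$ gives $\mu=0$, so the last term in (3.2) has zero gradient. By Lemma 4.1, $(F,Q,c)$ is then the minimizer in Lemma 3.2. Hence $\alpha$ is stationary for $\bar J$, and $\alpha=\alpha_*$ by Lemma 4.2. Then $T=I$ and $\theta=\theta_*$. The last assertion is part of Lemma 3.2. ∎

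**Corollary 4.4.** Under the conditions of Theorem 4.3, the following hold almost surely.

1. Let $\mathcal K\subset\Theta$ be compact, with $\theta_*$ in its interior. For all large $n$, $\ell_n$ has exactly one stationary point in $\mathcal K$. It maximizes $\ell_n$ over $\mathcal K$ and converges to $\theta_*$.
2. Split the data into consecutive blocks of lengths $1,2,3,\dots$, and let $\ell^{(j)}$ be the normalized log-likelihood of block $j$. Let
$$\theta_{j+1}=\theta_j+\gamma_j\nabla\ell^{(j)}(\theta_j),\qquad\gamma_j>0,\quad\gamma_j\to0,\quad\textstyle\sum_j\gamma_j=\infty .$$
If the iterates stay in a compact subset of $\Theta$, they converge to $\theta_*$.

*Proof.* We use Lemma 2.2. For large $n$, $\ell_n$ is strictly concave on a fixed small ball around $\theta_*$, and its gradient does not vanish on the rest of $\mathcal K$. Its maximizer over $\mathcal K$ tends to $\theta_*$, so it is eventually interior and stationary. This proves the first statement.

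For the second, Taylor's formula gives
$$\ell(\theta_{j+1})-\ell(\theta_j)=\gamma_j\big(|\nabla\ell(\theta_j)|^2+o(1)\big).$$
Fix $\eta>0$. For large $j$, this increment is at least a positive constant times $\gamma_j$ whenever $\ell(\theta_j)\le\ell(\theta_*)-\eta$. Since the increments tend to zero and $\sum_j\gamma_j=\infty$, we get $\liminf_j\ell(\theta_j)\ge\ell(\theta_*)-\eta$. Compactness and uniqueness of the maximizer finish the proof. ∎

The second procedure runs one Kalman filter and its derivative, at a constant cost per observation.

### 4.4 Coinciding speeds

Theorem 4.3 does not prevent an optimizer from approaching the boundary of $\Theta$. For $d=2$, formula (3.3) extends $\bar J$ smoothly to $\alpha_1=\alpha_2$, with $U$ the range of $H[\alpha]$.

**Proposition 4.5.** Let $d=2$ and $0<\underline a<\alpha_{*1}<\alpha_{*2}<\bar a$. Consider $\bar J$ on the triangle $\underline a\le\alpha_1\le\alpha_2\le\bar a$.

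1. Every local minimum other than $\alpha_*$ lies on the diagonal $\alpha_1=\alpha_2$.
2. As $\alpha$ approaches the diagonal, the variances in the fitted $Q$ diverge and its correlation tends to $-1$.
3. For some maturities, noise variances, true parameters and triangles, a local minimum on the diagonal exists.

*Proof.* Off the diagonal, $\alpha_1=\underline a$ implies $\chi_1=1$, and $\alpha_2=\bar a$ implies $\chi_2=-1$. So the direction of Lemma 4.2 is always feasible, which proves the first statement.

In the basis $H[\alpha]$ the factors are $(x_1+x_2,\,(\alpha_2-\alpha_1)x_2)$. By Lemmas 3.1 and 3.2, their fitted innovation covariance extends continuously to the diagonal and is positive definite there. This proves the second statement.

For the third, take maturities $1,2,3$ and put $z_i=e^{-\alpha_i}$. For a yield curve $y$ let $\phi_j=(j+1)y(j+1)-jy(j)$, $j=0,1,2$. The rescaled curve lies in $U(\alpha)$ exactly when
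$$\phi_2-(z_1+z_2)\phi_1+z_1z_2\phi_0=0.\tag{4.10}$$
Let $\alpha_*$ and $\alpha^\circ$ correspond to $z=(0.3,0.2)$ and $z=(0.8,0.7)$, and let the triangle contain both. The planes $U(\alpha_*)$ and $U(\alpha^\circ)$ share a nonzero vector. Let $G_0(\alpha)$ be its squared distance to $U(\alpha)$.

By (4.10), $G_0$ vanishes exactly when $(z_1+z_2,z_1z_2)$ lies on the line through $(0.5,0.06)$ and $(1.5,0.56)$. The midpoint $(1,0.31)$ corresponds to non-real roots. The zero set therefore splits into two disjoint compact sets, one containing $\alpha_*$ and the other $\alpha^\circ$. Every continuous function uniformly close to $G_0$ has a local minimum near the second set.

Choose $\Gamma_*\succ0$ close to the rank-one covariance that produces the shared vector, with $F_*=\frac12I$ and $Q_*=\frac34\Gamma_*$. For small $\varepsilon$, (3.3) shows that $\varepsilon\bar J$ is uniformly close to $G_0$, up to a constant. The resulting local minimum is on the diagonal, by the first statement. ∎

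## 5 Models with three or more factors

We first construct a spurious minimum of $G$. The dominant yield curve will be fitted almost exactly by two different vectors of speeds, and the other curves will be too weak to remove the second minimum.

Let $d\ge3$ and $L\ge d+2$. Take $\tau_l=l$ for $l\le d$, and $\tau_{d+1}=d+2$. Fix distinct $\zeta_{*1},\dots,\zeta_{*d}\in(0,1)$, and write the speeds as $e^{-\alpha_i}=\vartheta\zeta_i$, with $\zeta=\zeta_*$ at the truth. The number $\vartheta\in(0,1]$, the weights $w=(w_l)$ in (2.2) and the remaining maturities may depend on a parameter $t\downarrow0$, subject to the following conditions.

**Assumption 5.A.**

1. For $l\le d+1$, $w_l\vartheta^{\tau_l}=\hat w_lt^{\tau_l}$ with fixed $\hat w_l>0$.
2. For $l>d+1$, the function $z\mapsto w_l(\vartheta z)^{\tau_l}$ is $o(t^{d+2})$ in $C^2$ on a fixed neighborhood of each $\zeta_{*i}$.
3. The norm $|w|$ is bounded away from zero, and $w/|w|\to\bar w$ with $\bar w_L\ne0$.

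**Lemma 5.1.** Under Assumption 5.A, for all small $t$ there is $\Gamma_*\succ0$ for which $G$ has a nondegenerate local minimum different from $\alpha_*$. The eigenvalues of $A_*^{-1}\Gamma_*A_*^{-1}$ can be taken in $[C^{-1}t^4,C]$, with $C$ independent of $t$.

*Proof.* The space $U(\alpha)$ consists of the vectors
$$\big(w_l\,[E(0)-\vartheta^{\tau_l}E(\tau_l)]\big)_{l\le L},\qquad E(\tau)=\sum_i\frac{x_i}{\alpha_i}\,\zeta_i^{\tau}.\tag{5.1}$$
Take for $E$ the Lagrange basis for the nodes $0,\dots,d-1$. After normalization, the corresponding vectors converge to $\bar w,\mathbf e_1,\dots,\mathbf e_{d-1}$, where $\mathbf e_l$ are the coordinate vectors. So $P_\perp$ converges, in $C^2$ near $\zeta_*$, to the constant projection $P_0$ onto the orthogonal complement of these vectors. Since $\bar w_L\ne0$ and $L\ge d+2$, the vectors
$$b_1=\hat w_dP_0\mathbf e_d,\qquad b_2=\hat w_{d+1}P_0\mathbf e_{d+1}$$
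are linearly independent.

*Interpolation errors.* Let $E$ be an exponential sum with the true bases $\zeta_*$. For a polynomial $g(z)=\sum_kg_kz^k$, put $(E,g)=\sum_kg_kE(k)$. Let $p(z)=\prod_i(z-\zeta_i)$. The pairing vanishes on multiples of $p_*$.

Let $\hat E$ be the sum with bases $\zeta$ that agrees with $E$ at $0,\dots,d-1$. For integer $k\ge0$ we have $\hat E(k)=(E,z^k\bmod p)$. Hence
$$(E-\hat E)(d)=(E,p),\qquad(E-\hat E)(d+2)=(E,pq),\tag{5.2}$$
where $q(z)=z^2+(\sum_i\zeta_i)z+\text{const}$ is the quotient of $z^{d+2}$ by $p$. The distance from the true curve defined by $E$ to $U(\alpha)$ is the norm of
$$P_\perp\big(w_l\vartheta^{\tau_l}(E-\hat E)(\tau_l)\big)_{l\le L}.\tag{5.3}$$

If $p=p_*+\sigma z^{d-1}$, then $\sum_i\zeta_i=\sum_i\zeta_{*i}-\sigma$. If in addition $E(d-1)=0$, then
$$(E,pq)=\sigma\Big[E(d+1)+\Big(\sum_i\zeta_{*i}-\sigma\Big)E(d)\Big].\tag{5.4}$$

*Choice of the covariance.* Fix $\sigma_0>0$ so small that, for $|\sigma|\le2\sigma_0$, the roots of $p_*+\sigma z^{d-1}$ are simple and lie in $(0,1)$ and in the neighborhoods of Assumption 5.A. Because $d\ge3$, there is a sum $E_0$ with bases $\zeta_*$ such that
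$$E_0(d-1)=0,\qquad E_0(d)=1,\qquad E_0(d+1)=\sigma_0-\sum_i\zeta_{*i}.$$
Complete it to a basis $E_0,\dots,E_{d-1}$, with $E_j(d-1)=0$ for $j\le d-2$ and $E_{d-1}(d-1)=1$. For $j\le d-2$, let $\varrho_j(\sigma)$ denote (5.4) with $E=E_j$. In particular,
$$\varrho_0(\sigma)=\sigma(\sigma_0-\sigma).$$
Given $\eta>0$, choose $\Gamma_*$ so that the true sum in (5.1) is a combination of
$$E_0,\quad\eta E_1,\ \dots,\ \eta E_{d-2},\quad\eta t^2E_{d-1}$$
with independent standard normal coefficients. For fixed $\eta$, this has the asserted eigenvalue bounds.

*The limit.* Use affine coordinates $(\beta,\sigma)$ on the monic polynomials of degree $d$, defined by
$$(E_j,p)=t^2\beta_j\quad(j\le d-2),\qquad(E_{d-1},p)=\sigma .$$
The truth is the origin, and $p\to p_*+\sigma z^{d-1}$ as $t\to0$. By (5.2), (5.3) and Assumption 5.A, the function $t^{-2(d+2)}G$ converges, in $C^2$ on compact subsets of $\{|\sigma|<2\sigma_0\}$, to
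$$|\beta_0b_1+\varrho_0(\sigma)b_2|^2+\eta^2\sum_{j=1}^{d-2}|\beta_jb_1+\varrho_j(\sigma)b_2|^2+\eta^2\sigma^2|b_1|^2 .$$
This is a strictly convex quadratic function of $\beta$. If $\gamma>0$ is the squared distance from $b_2$ to the line spanned by $b_1$, its minimum over $\beta$ is
$$\gamma\,\sigma^2(\sigma_0-\sigma)^2+\eta^2\Big(\gamma\sum_{j=1}^{d-2}\varrho_j(\sigma)^2+\sigma^2|b_1|^2\Big).$$
For small $\eta$, this has a nondegenerate local minimum near $\sigma_0$. Fix such an $\eta$, and then take $t$ small. ∎

**Theorem 5.2.** Let $d\ge3$, and consider the limiting log-likelihood of the unrestricted model.

1. Let the maturities be $1,\dots,d,d+2$, followed by at least one longer maturity. For every diagonal $R\succ0$, a nonempty open set of true parameters has a nondegenerate spurious local maximum.
2. For every $\alpha_*$, there are $d+2$ maturities, noise variances and true dynamics for which there is a nondegenerate spurious local maximum.
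3. There are at most $2d$ maturities, noise variances and a true parameter for which there are at least $2^{\lfloor d/3\rfloor}$ nondegenerate local maxima. Only one is global.

In each case, almost surely, $\ell_n$ has for all large $n$ strict local maximizers converging to these points.

*Proof.* It suffices to produce the corresponding minima of $G$. Indeed, take $F_*=e^{-\delta}I$ and $Q_*=(1-e^{-2\delta})\Gamma_*$. By (3.3), $\varepsilon\bar J$ converges locally in $C^2$ to $G$, up to constants, as $\varepsilon\to0$. By Lemma 3.2, a nondegenerate local minimum of $\bar J$ gives one of $J$, and it is spurious unless $\alpha=\alpha_*$. Multiplying $R$, $Q_*$ and $Q$ by a common factor does not affect the existence of these minima, so $R$ may be kept fixed. Openness follows from nondegeneracy, and the last assertion from Lemma 2.2.

For statement 1, apply Lemma 5.1 with $\vartheta=t$ and fixed weights.

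For statement 2, apply it with $\vartheta=1$ and $L=d+2$, with $w_l=t^{\tau_l}$ for $l\le d+1$, and with $w_L=1$ and $\tau_L=1/t$.

For statement 3, take $\lfloor d/3\rfloor$ blocks with three factors and five maturities, as provided by Lemma 5.1. Each has two nondegenerate local minima, counting the truth. Give each remaining factor a block with two maturities. For a large number $b$, multiply the maturities of block $j$ by $b^j$. Divide its speeds, noise variances and factor covariance by $b^j$. Combine the blocks with a block diagonal $\Gamma_*$.

Divide the columns of block $j$ of the loading matrix by $b^{j/2}$. In terms of the original block parameters, the entries of block $(i,j)$ are then fixed multiples of
$$b^{(i-j)/2}\,\varphi(b^{i-j}\alpha\tau),\qquad\varphi(x)=(1-e^{-x})/x .$$
We have $x^k\varphi^{(k)}(x)=O(\min\{1,1/x\})$ for $k\le2$. So the off-diagonal blocks tend to zero locally in $C^2$ as $b\to\infty$, and $G$ converges to the sum of the functions of the separate blocks. This sum has at least $2^{\lfloor d/3\rfloor}$ nondegenerate local minima. ∎

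For $d=3$, statement 1 covers maturities $1,2,3,5,7,10$ with equal noise variances.

**Remark 5.3.** If $L=d+1$, then $U^\perp$ is a line. In a coordinate on this line, $N_{ij}=g_iZ_j$, with all $g_i\ne0$ by (3.1). The gradient of $\bar J$ has entries $-2g_i\sum_jC_{ij}Z_j$, and vanishes only if $Z=0$, that is, if $\alpha=\alpha_*$. Combined with Lemma 4.2 and Theorem 5.2, this gives a classification for $L>d$. The profile likelihood has a unique stationary point for all maturities, noise variances and true parameters if and only if $d\le2$ or $L=d+1$.

## 6 The Hull-White model

The Hull-White model used in [9] has mean reversion level zero and no risk premium. It is the submodel of (2.1) in which
$$F=e^{-A\delta},\qquad Q=\int_0^\delta e^{-Au}\Sigma\Sigma^\top e^{-Au}\,du,\qquad c_l=-\frac1{2\tau_l}\int_0^{\tau_l}\psi(u)^\top\Sigma\Sigma^\top\psi(u)\,du,$$
where $\psi_i(u)=(1-e^{-\alpha_iu})/\alpha_i$. Write
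$$\Sigma\Sigma^\top=\nu\Lambda,\qquad R=\nu\varepsilon R_0 .$$
Thus $\nu$ sets the scale of the variance, and $\varepsilon$ is the relative noise level. The parameters are the ordered positive speeds $\alpha$ and the matrix $\Lambda\succ0$.

**Theorem 6.1.**

1. Let $d\le2$. Fix $L\ge d+1$ maturities, $R_0$, $\delta$, the true parameter $(\alpha_*,\Lambda_*)$, and a compact set $\mathcal K$ of parameters. There is $\varepsilon_0>0$ such that, for all $\nu,\varepsilon\in(0,\varepsilon_0]$, the limiting log-likelihood has no stationary point in $\mathcal K$ other than the truth.
2. For every $d\ge3$ there are maturities, noise variances, a time step and a true parameter for which the limiting log-likelihood has at least $2^{\lfloor d/3\rfloor}$ nondegenerate local maxima. Both $\nu$ and $\varepsilon$ can be arbitrarily small.

*Proof.* Divide the data by $\sqrt\nu$. Up to a constant, (3.2) becomes
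$$J=\varepsilon^{-1}G(\alpha)+\Psi_\varepsilon(\alpha,\Lambda)+\frac\nu\varepsilon\,\mu^\top W\mu .\tag{6.1}$$
Here $G$, $\Psi_\varepsilon$ and $\mu$ are computed with $\Sigma\Sigma^\top=\Lambda$. The matrix $W=\varepsilon S(0)^{-1}$ equals $P_\perp+\varepsilon W_1$, where $W_1$ is positive semidefinite and smooth up to $\varepsilon=0$.

*Statement 1.* The positive constants $c_0$ and $C$ below do not depend on $\nu,\varepsilon\le1$. At a stationary point in $\mathcal K$, (6.1) gives $\nabla G(\alpha)=O(\varepsilon+\nu)$. By Lemma 4.2 and compactness, $\alpha$ is as close to $\alpha_*$ as we wish once $\varepsilon_0$ is small.

Let $\Delta=(\Delta_\alpha,\Delta_\Lambda)$ be the difference between this point and the truth. Let $\mathcal D$ denote the derivative at this point in the direction $\Delta$. By Lemma 3.2,
$$\mathcal DG\ge c_0|\Delta_\alpha|^2 .$$

Both $G$ and $\varepsilon^{-1}G+\Psi_\varepsilon$ are minimal at the truth, so $\nabla\Psi_\varepsilon$ vanishes there. At $\alpha=\alpha_*$, the projected spectral density is an injective affine function of $\Lambda$. The calculation (4.9) then shows that $\nabla_\Lambda\Psi_\varepsilon(\alpha_*,\Lambda)\cdot\Delta_\Lambda\ge c_0|\Delta_\Lambda|^2$. Hence
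$$\mathcal D\Psi_\varepsilon\ge c_0|\Delta_\Lambda|^2-C|\Delta_\alpha||\Delta| .$$

Since $c$ is linear in $\Lambda$, we have $\mathcal D\mu=\mu+O(|\Delta_\alpha|)$ and $|\mu|\le C|\Delta|$. The derivative of $P_\perp$ has zero compression to $U$, so
$$|\mu^\top(\mathcal DP_\perp)\mu|\le C|P_\perp\mu|\,|\Delta_\alpha| .$$
Writing $\omega_0^2=\mu^\top W\mu\ge|P_\perp\mu|^2$, we obtain
$$\mathcal D(\mu^\top W\mu)\ge2\omega_0^2-C\omega_0|\Delta_\alpha|-C\varepsilon|\Delta|^2\ge-C|\Delta_\alpha|^2-C\varepsilon|\Delta|^2 .$$
Adding the three bounds gives
$$0=\mathcal DJ\ge\frac{c_0-C\nu}{\varepsilon}|\Delta_\alpha|^2+c_0|\Delta_\Lambda|^2-C|\Delta_\alpha||\Delta|-C\nu|\Delta|^2 .$$
For small $\varepsilon_0$ this forces $\Delta=0$.

*Statement 2.* The covariance $\Gamma_*$ must now satisfy
$$\Lambda_*=A_*\Gamma_*+\Gamma_*A_*\succ0.\tag{6.2}$$
Apply Lemma 5.1 with three factors, maturities $1,2,3,5,7$, and
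$$\vartheta=\exp(-t^{-5}),\qquad w_l=(t/\vartheta)^{\tau_l}.$$
Assumption 5.A holds with $\bar w=\mathbf e_5$. The matrix $A_*$ is $t^{-5}I$ plus a fixed matrix. Put $\Gamma'=A_*^{-1}\Gamma_*A_*^{-1}$. By the eigenvalue bounds of the lemma, $A_*\Gamma'+\Gamma'A_*\succ0$ for small $t$, which is equivalent to (6.2).

The block construction in the proof of Theorem 5.2 preserves (6.2). We thus obtain a Hull-White model for which $G$ has $2^{\lfloor d/3\rfloor}$ nondegenerate local minima. The function $G$ does not depend on $\delta$.

At each such minimum $\alpha^\circ$,
$$\Psi_0(\alpha^\circ,\Lambda)=\log\det Q+\operatorname{tr}(Q^{-1}Q^\circ)+\text{const},$$
where
$$Q^\circ=TQ_*T^\top+(TF_*-FT)\Gamma_*(TF_*-FT)^\top=\delta\,T\Lambda_*T^\top+O(\delta^2).$$
The linear map $\Lambda\mapsto Q/\delta$ tends to the identity as $\delta\to0$. For small $\delta$, the equation $Q=Q^\circ$ therefore has a solution $\Lambda^\circ\succ0$, and this is a nondegenerate minimum of $\Psi_0(\alpha^\circ,\cdot)$.

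Fix such a $\delta$, and apply the implicit function theorem at $\varepsilon=0$ to
$$\nabla G+\varepsilon\nabla_\alpha\Psi_\varepsilon=0,\qquad\nabla_\Lambda\Psi_\varepsilon=0 .$$
The Jacobian is block triangular and invertible. So $\varepsilon^{-1}G+\Psi_\varepsilon$ has a stationary point near $(\alpha^\circ,\Lambda^\circ)$. Its Hessian has diagonal blocks $\varepsilon^{-1}\nabla^2G+O(1)$ and $\nabla^2_\Lambda\Psi_0+o(1)$, and bounded off-diagonal blocks. It is positive definite for small $\varepsilon$. Finally, fix $\varepsilon$ and take $\nu$ so small that the last term in (6.1) preserves all these minima. ∎

## 7 Conclusion

We studied correctly specified Gaussian affine models with real distinct speeds, more maturities than factors, and known noise variances. Three is the smallest number of factors at which the limiting Kalman likelihood of the unrestricted model can have a spurious stationary point. With one or two factors, an optimizer of this likelihood that stops at a nondegenerate model has found the truth, although it may instead drift towards a degenerate one. From three factors on, strict local maxima can survive in arbitrarily long samples, so the concern that motivates the particle method of [9] is justified even for ideal data.

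The Hull-White model has the same threshold in the regime of Theorem 6.1. Uniqueness for the two-factor Hull-White model outside that regime, and for models with unknown noise variances, is not settled here.

## Appendix. Proof of Lemma 2.2

The model covariance of the rescaled vector $y_{1:n}$ is block Toeplitz with symbol $S$, and it is bounded below by $\varepsilon I$. All parameter derivatives of this matrix, and hence of its inverse, are bounded in operator norm, uniformly in $n$ and on compact subsets of $\Theta$.

Each derivative of $n\ell_n$ is therefore a quadratic polynomial in the centered Gaussian data. Its matrix has bounded norm, its linear coefficient has norm $O(\sqrt n)$, and its constant term is $O(n)$. Its mean and its variance are thus $O(n)$.

The fourth central moment of a Gaussian quadratic polynomial is at most a universal constant times its squared variance. Cover a compact set $\mathcal K$ by finitely many balls with closures in $\Theta$, and apply the Sobolev embedding on each. This gives
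$$\mathbb E\,\|\ell_n-\mathbb E\ell_n\|^4_{C^2(\mathcal K)}=O(n^{-2}).$$
By the Borel-Cantelli lemma, $\ell_n-\mathbb E\ell_n\to0$ almost surely in $C^2(\mathcal K)$. This uses only the law of each $\ell_n$, so it applies to arbitrary deterministic blocks.

Finally, $\mathbb E\ell_n\to-\frac12J+\text{const}$ pointwise. This is the Szegő-Whittle formula for stationary Gaussian processes with rational, positive definite spectral densities, see [8]. The derivatives of $\mathbb E\ell_n$ of every order are locally bounded uniformly in $n$, so the Arzelà-Ascoli theorem upgrades the convergence to $C^2(\mathcal K)$. ∎
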